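\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\cov}{cov}

\title[Equilibrium numbers of semidefinite games]
{The growth rate of the maximal number of Nash equilibria in generic
Hermitian and real semidefinite $N$-player games}
\author{Claude}
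\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider semidefinite games with $N\ge 2$ players whose strategies are
$n\times n$ density matrices, either complex Hermitian or real symmetric.
We show that the maximal number of Nash equilibria of a generic game is
$\gamma_N^{Nd}$ up to a factor $2^{O(Nn)}$, where $d$ is the dimension of
one player's strategy space and $\gamma_N=(N-1)\pi/(N\sin(\pi/N))$.
For two players with Hermitian strategies, this is $(\pi/2)^{2n^2+O(n)}$.
In comparison, the two-player games constructed by Ickstadt, Theobald and
Tsigaridas have $6^{n/2}-1$ components of equilibria.

The main step is a degeneration of determinantal varieties of Hermitian
matrices whose components are real coordinate subspaces of multiplicity one.
\end{abstract}

\maketitle

\section{Introduction}

Let $\K$ be $\R$ or $\CC$, and let $\cH_n$ be the real vector space of
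self-adjoint $n\times n$-matrices over $\K$. In a \emph{semidefinite game} of
format $(n_1,\dots,n_N)$, $N\ge2$, player $i$ chooses a density matrix from
\[
  \mathcal X_i \ = \ \{X\in\cH_{n_i} \, : \, X\succeq 0,\ \tr(X)=1\}
\]
and receives the payoff
\[
  p_i(X_1,\dots,X_N) \ = \ \tr\big(X_i\,A_i(X_{-i})\big).
\]
Here $X_{-i}=(X_j)_{j\ne i}$, and $A_i:\prod_{j\neq i}\cH_{n_j}\to\cH_{n_i}$ is
a multilinear map. A \emph{Nash equilibrium} is a profile in which no player
gains by changing only her own strategy. For $\K=\R$, this is the model of
Ickstadt, Theobald and Tsigaridas \cite{itt}. For $\K=\CC$, it describes
quantum games in which each player sends one state to a referee,
see \cite{bw}.

We write $\nu_\K(n_1,\dots,n_N)$ for the largest integer $\nu$ such that all
games in some non-empty open set have at least $\nu$ equilibria. The games with
more equilibria form a semialgebraic set without interior points. Thus
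$\nu_\K$ is the maximal number of equilibria of a generic game. Three lines of
earlier work bear on this number.
\smallskip

\noindent
(1) For generic $n\times n$-bimatrix games, the growth rate of the maximal
number of equilibria lies between $1+\sqrt2$, by a construction of von Stengel
\cite{vs}, and about $2.6$. See \cite{itvs} for a recent account and for
non-square games. For finite $N$-player games, McKelvey and McLennan \cite{mm}
found the maximal number of regular totally mixed equilibria. Their extremal
games have products of linear forms as payoffs, and we will use this idea.
\smallskip

\noindent
(2) For two players, $\K=\R$ and even $n$, a block construction in
\cite[Section~7]{itt} gives $6^{n/2}-1$ connected components of equilibria.
This is the best published lower bound known to us, and the maximal number is
raised as an open question in \cite[Section~8]{itt}. Non-degeneracy and
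Lemke--Howson paths for semidefinite games are studied in \cite{ittv}.
\smallskip

\noindent
(3) Equilibria satisfy complementarity equations $XS=0$. The complex solutions
of such equations are counted by the algebraic degree of semidefinite
programming \cite{nrs,br} and by its analog for square matrices \cite{mmmsv}.
These counts do not say how many solutions can be self-adjoint and positive
semidefinite. A classical way to produce many real solutions, going back to Viro
and Sturmfels (see \cite{st-real}), is to degenerate a variety into real linear
spaces. For Hermitian matrices, the usual Gr\"obner degeneration of a
determinantal variety is unsuitable, because conjugation exchanges the entries
$X_{ab}$ and $X_{ba}$. Already in rank one, only $2^{n-1}$ of its
$\binom{2n-2}{n-1}$ components are invariant under conjugation.
\smallskip

\noindent
{\bf Our contributions.}
1. We determine the growth rate of $\nu_\K(n,\dots,n)$ for both fields and every
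number of players. Let $d$ be the dimension of a strategy space, so that
$d=n^2-1$ for $\K=\CC$ and $d=\binom{n+1}{2}-1$ for $\K=\R$. Then
\[
  36^{-Nn}\,\gamma_N^{Nd} \ \le \ \nu_\K(n,\dots,n) \ \le \ 12^{Nn}\,\gamma_N^{Nd},
  \qquad \text{where }\ \gamma_N=\frac{(N-1)\pi}{N\sin(\pi/N)} .
\]
See Theorem~\ref{th:main}. The lower bound is reached by games with finitely
many equilibria, so it also bounds the maximal number of connected components
from below. The upper bound concerns generic games.
\smallskip

\noindent
2. For every format, we bound $\nu_\K$ from above and from below by explicit
sums. For $\K=\R$, the ratio of the two bounds is at most
$\prod_i 2^{n_i-1}\binom{n_i+1}{2}$.
See Theorems~\ref{th:upper} and~\ref{th:lower}.
\smallskip

\noindent
3. We degenerate the varieties of Hermitian matrices with rank conditions on
their last rows into real coordinate subspaces of multiplicity one. Near such a
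subspace, positive semidefiniteness follows from the signs of diagonal entries.
For this reason, positivity costs only a factor $2^{n}$ per player.
See Theorem~\ref{th:approx} and Lemma~\ref{le:facets}.
\smallskip

Section~\ref{se:notation} fixes the notation and recalls the degree formulas.
The upper bound is proved in Section~\ref{se:upper}.
Section~\ref{se:degeneration} constructs the degeneration, and
Section~\ref{se:lower} turns it into games. In Section~\ref{se:growth} we
evaluate the bounds, and Section~\ref{se:outlook} lists what remains open.

\section{Notation}\label{se:notation}

Let $M=\dim\cH_n$, that is, $M=\binom{n+1}2$ for $\K=\R$ and $M=n^2$ for
$\K=\CC$. The complexification $\cH_n^\CC$ is the space of complex symmetric
matrices in the first case, and of all complex $n\times n$-matrices in the
second. As coordinates on $\cH_n$, we use the real parts of the entries $X_{ab}$
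with $a\le b$ and, for $\K=\CC$, the imaginary parts of those with $a<b$. They
are denoted by $x_e$, $e\in E$. The $n$ coordinates $X_{aa}$ are called
\emph{diagonal}. We write $\one\in\cH_n$ for the matrix whose coordinates all
equal~$1$. For $F\subseteq E$, let $\R^F$ be the coordinate subspace, and let
$\R^F_+$ be the set of points with support exactly $F$ whose diagonal
coordinates in $F$ are positive. For $n=n_i$ we write $M_i$ and $E_i$.

The best responses of player $i$ are the density matrices supported on the top
eigenspace of $A_i(X_{-i})$. Hence, a profile is an equilibrium if and only if
there are $u_i\in\R$ and $S_i\in\cH_{n_i}$ with
\begin{equation}\label{eq:nash}
  S_i+A_i(X_{-i})=u_i\Id,\quad X_i\succeq0,\quad S_i\succeq 0,\quad X_iS_i=0
  \qquad (1\le i\le N).
\end{equation}
By multilinearity, every solution of~\eqref{eq:nash} with all $X_i\neq0$ gives
the equilibrium $(X_i/\tr X_i)_i$.

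For $I\subseteq[n]=\{1,\dots,n\}$, set $I^c=[n]\setminus I$ and
$\|I\|=\sum_{i\in I}i$. For $0\le j\le n$, let
$\rho_j=\rho_j(I)=|\{i\in I: i>j\}|$. Then $\rho_0=|I|$ and
$\sum_j\rho_j=\|I\|$. Define
\[
  Y_I^+ \ = \ \Big\{\sum_{i\in I}v_iv_i^* \ : \ v_i\in\K^n,\
  (v_i)_i>0,\ (v_i)_a=0 \text{ for } a>i\Big\},
\]
and let $Y_I\subseteq\cH_n^\CC$ be its Zariski closure. It is an irreducible
cone, on which the last $n-j$ rows have rank at most $\rho_j$. The same holds
for the last $n-j$ columns.

All minors of the Pascal matrix $\Pi=\big(\binom{a-1}{b-1}\big)_{a,b\in[n]}$ are
nonnegative. For $|I|=|J|$, put
\begin{equation}\label{eq:psi}
  \psi_I=\sum_{K}\det\Pi_{IK},\qquad
  \chi_{IJ}=\sum_{K}\det\Pi_{IK}\det\Pi_{JK}
  =\det\bigg(\binom{i+j-2}{i-1}\bigg)_{i\in I,\,j\in J},
\end{equation}
where $K$ runs over the subsets of $[n]$ of size $|I|$. Empty determinants
equal~$1$.

Let $V^r\subseteq\cH_n^\CC\times\cH_n^\CC$ be the closure of the set of pairs
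$(X,S)$ of ranks $r$ and $n-r$ with $XS=SX=0$. This is the conormal variety of
the matrices of rank at most $r$, and it has dimension $M$. We use bidegrees as
in \cite[Chapter~8]{ms}, with the variable $a$ for $X$ and $b$ for $S$.

\begin{thm}[\cite{llt,nrs,br,mmmsv}]\label{th:degrees}
{\rm (a)} The dimension $k_I$ and the degree of $Y_I$ are
\[
  k_I=\|I\|,\ \ \deg Y_I=\psi_I\quad(\K=\R),\qquad
  k_I=2\|I\|-|I|,\ \ \deg Y_I=\chi_{II}\quad(\K=\CC).
\]

{\rm (b)} The bidegrees of $V^0,\dots,V^n$ sum to
$\sum_{k=0}^M\delta_n(k)\,a^{M-k}b^k$, where
\[
  \delta_n(k)=\sum_{\|I\|=k}\psi_I\psi_{I^c}\quad(\K=\R),\qquad
  \delta_n(k)=\sum_{\substack{|I|=|J|\\ \|I\|+\|J\|-|I|=k}}
  \chi_{IJ}\,\chi_{I^cJ^c}\quad(\K=\CC).
\]
\end{thm}

Part (a) is usually stated in terms of Segre classes. If $\mathcal T$ is the
tautological bundle on the Schubert variety indexed by $I$, then $Y_I$ is the
birational image of $S^2\mathcal T$ or of $\mathcal T\boxtimes\mathcal T$. The
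numbers~\eqref{eq:psi} are the coefficients of the Segre classes of these
bundles in the Schur basis \cite{llt}. For $\K=\CC$, see also \cite{ht}.
Part (b) is \cite[Theorem~10]{nrs} together with \cite[Theorem~1.1]{br} for
$\K=\R$, and it is the version for square matrices in \cite{mmmsv} for $\K=\CC$.

We also set
\[
  \mu_I=\deg Y_I\cdot\deg Y_{I^c},\qquad
  \delta_n^*(k)=\sum_{I:\,k_I=k}\mu_I .
\]
Thus $\delta^*_n=\delta_n$ for $\K=\R$, while for $\K=\CC$ only the terms with
$I=J$ are kept. Finally, $c(m_1,\dots,m_N)$ denotes the coefficient of
$\prod_ih_i^{m_i}$ in $\prod_i\big(\sum_{j\ne i}h_j\big)^{m_i}$. Given disjoint
blocks of sizes $m_1,\dots,m_N$, it counts the maps from their union to $[N]$
which take each value $j$ exactly $m_j$ times and avoid the value $i$ on the
$i$-th block. We call these maps \emph{assignments}.

\section{An upper bound for generic games}\label{se:upper}

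The upper bound is a count of complex solutions.

\begin{thm}\label{th:upper}
Outside a proper algebraic subset, every game of format $(n_1,\dots,n_N)$ has
at most
\[
  \sum_{k_1,\dots,k_N\ge1}c(k_1-1,\dots,k_N-1)\prod_{i=1}^N\delta_{n_i}(k_i)
\]
Nash equilibria. In particular, $\nu_\K(n_1,\dots,n_N)$ is at most this number.
\end{thm}

\begin{proof}
Consider the projection $(X,S)\mapsto(X,S\bmod\CC\,\Id)$. For $r\ge1$, its
kernel meets the cone $V^r$ only in the origin, since $S$ is singular on $V^r$.
Hence it is finite on $V^1\cup\dots\cup V^n$. It is injective where $X\ne0$,
because $XS=X(S+u\Id)=0$ forces $u=0$. The image $Z_n$ is therefore closed of
pure codimension $M-1$, and its bidegree is that of $V^1\cup\dots\cup V^n$
divided by $b$. As $V^0$ has bidegree $a^M$ and $\delta_n(0)=1$, the bidegree of
$Z_n$ is $\sum_{k\ge1}\delta_n(k)a^{M-k}b^{k-1}$.

If $X,S\succeq0$ and $XS=0$, then $(X,S)\in V^r$ for $r=\operatorname{rank}X$.
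To see this, add to $S$ a small multiple of the projector onto
$\ker X\cap\ker S$. By~\eqref{eq:nash}, every equilibrium thus satisfies
\begin{equation}\label{eq:Z}
  \big(X_i,\ A_i(X_{-i})\bmod\CC\,\Id\big)\in Z_{n_i}\qquad(1\le i\le N).
\end{equation}
These conditions make sense on $\PP=\prod_i\PP(\cH_{n_i}^\CC)$, and distinct
equilibria are distinct points of $\PP$.

Let $h_i$ be the hyperplane classes on $\PP$, and let $L_i$ be the line bundle
of class $\sum_{j\ne i}h_j$. A game with complex coefficients defines a section
of the bundle $\bigoplus_iL_i\otimes(\cH_{n_i}^\CC/\CC\,\Id)$, and these
sections span every fiber. Condition~\eqref{eq:Z} says that the section meets a
closed subset $\mathcal Z$ of the total space, of pure codimension
$\sum_i(M_i-1)=\dim\PP$. So the pairs of a game and a solution of~\eqref{eq:Z}
form a variety of the same dimension as the space of games. Outside a proper
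algebraic subset of games, the number of solutions is therefore finite, and then
it is at most the intersection number of the section with $\mathcal Z$.

To compute this number, replace each $Z_{n_i}$ by a Gr\"obner degeneration into
coordinate subspaces with multiplicities. This preserves the bidegree. It also
preserves the class of $\mathcal Z$, since the degeneration commutes with the
two scalings. A vanishing coordinate contributes a factor $h_i$ if it belongs to
$X_i$, and a factor $\sum_{j\neq i}h_j$ otherwise. Hence the intersection number
is the coefficient of $\prod_ih_i^{M_i-1}$ in
\[
  \prod_{i=1}^N\ \sum_{k\ge1}\delta_{n_i}(k)\,h_i^{M_i-k}
  \Big(\sum_{j\ne i}h_j\Big)^{k-1},
\]
which is the stated sum. The real games are Zariski dense among the complex
ones, so the exceptional real games lie in a proper algebraic subset.
\end{proof}

\section{Real degenerations of complementary pairs}\label{se:degeneration}

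We show that, after a linear change of coordinates, the set of pairs
$X,S\succeq0$ with $XS=0$ comes close to many coordinate subspaces at once.

\begin{thm}\label{th:approx}
There are pairwise disjoint families $\cF_I$, $I\subseteq[n]$, of subsets of
$E$, and dense open sets $O_F\subseteq\R^F_+$ for $F\in\cF_I$, with the
following properties. Call $(F,G)$ a \emph{complementary type} if $F\in\cF_I$
and $G\in\cF_{I^c}$ for some $I$.
\begin{enumerate}
\item $|\cF_I|=\deg Y_I$. Each $F\in\cF_I$ has $k_I$ elements, and exactly $|I|$
of them are diagonal.
\item Let finitely many points be given, each in $O_F\times O_G$ for some
complementary type $(F,G)$. They have neighborhoods in their spaces
$\R^F\times\R^G$ such that the following holds for every $\varepsilon>0$. There
is one linear automorphism $\Theta$ of $\cH_n$ with $\Theta(\one)\succ0$, and on
each neighborhood there is a continuous map
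$(X,S)\mapsto(\tilde X,\tilde S)\in\cH_n\times\cH_n$ which moves points by less
than $\varepsilon$ and satisfies
\[
  \Theta(\tilde X)\succeq0,\qquad\Theta(\tilde S)\succeq0,\qquad
  \Theta(\tilde X)\,\Theta(\tilde S)=0 .
\]
\end{enumerate}
\end{thm}

The families $\cF_I$ come from an initial ideal of $Y_I$. The Hermitian case
needs two lemmas on skew-symmetric matrices, which we prove first.

\subsection{Chords and chains}

Write a Hermitian matrix as $X=P+\sqrt{-1}\,Q$ with real matrices $P$ and $Q$,
and let $\bar a=2n+1-a$. Define a skew-symmetric $2n\times2n$-matrix
$\Omega=\Omega(X)$ by
\begin{equation}\label{eq:omega}
  \Omega_{ab}=\Omega_{\bar a\bar b}=Q_{ab},\qquad
  \Omega_{a\bar b}=-\Omega_{\bar ab}=P_{ab}\qquad(a,b\in[n]).
\end{equation}
The rank of the rows of $\Omega(X)$ in the interval
\[
  W_j=\{j+1,\dots,2n-j\}
\]
is twice the rank of the last $n-j$ rows of $X$. On $Y_I^+$, and hence on $Y_I$,
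it is at most $2\rho_j$.

A \emph{chord} is a two-element subset of $[2n]$. By~\eqref{eq:omega}, a
diagonal coordinate corresponds to one chord $\{a,\bar a\}$, and any other
coordinate corresponds to two chords which are mirror images of each other.
Labelings of this kind appear in cluster algebras of type $C$ \cite{fz} and in
the work of Soll and Welker on determinantal ideals \cite{sw}.

A family of chords is \emph{nested} if, for any two of them, both ends of one
lie strictly between the ends of the other. Let $\Gamma$ be a set of chords and
$W\subseteq[2n]$ an interval. A \emph{chain of $\Gamma$ in $W$} of length $l$ is
a sequence $(x_1,y_1),\dots,(x_l,y_l)$ with
\[
  x_1<\dots<x_l,\qquad y_1>\dots>y_l,\qquad x_h\in W,\qquad \{x_h,y_h\}\in\Gamma .
\]
A chain can use a chord twice. The minor which belongs to it then has a leading
monomial that is not squarefree. The next lemma replaces this minor by a
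Pfaffian. Block Pfaffians of this form, and the idea of normalizing the chain
first, are due to Marberg and Pawlowski \cite{mp}, who treat rank conditions on
upper left submatrices.

\begin{lemma}\label{le:pfaffian}
Let $\Omega$ be a skew-symmetric matrix of variables, and give $\Omega_{xy}$ the
weight $(x-y)^2$. If $\Gamma$ has a chain of length $l$ in $W$, then there is an
integer polynomial $f$ which vanishes whenever the rows $W$ of $\Omega$ have
rank less than $l$, and which has a unique term of maximal weight. Up to sign,
this term is a product of the variables of distinct chords in $\Gamma$.
\end{lemma}

\begin{proof}
The positions of the chain with $x_h<y_h$ give a nested family $\cU$ of chords,
and the others give a nested family $\cL$. If $(x,y)$ is the last position of
the first kind and $(x',y')$ is the first of the second kind, then
$\max(x,y')<\min(y,x')$. Thus there is a half-integer $g$ such that
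\begin{itemize}
\item[($*$)] $\cU$ and $\cL$ are nested, all their chords have one end on each
side of $g$, the left ends of $\cU$ and the right ends of $\cL$ lie in $W$, and
$|\cU|+|\cL|\ge l$.
\end{itemize}
For distinct chords, write $\kappa<\kappa'$ if each end of $\kappa$ is at most
the corresponding end of $\kappa'$. The nested families are the antichains of
this partial order. We arrange that, in addition to~($*$),
\begin{itemize}
\item[(i)] the chords in $\cU\cap\cL$ lie strictly inside all other chords of
$\cU\cup\cL$;
\item[(ii)] if $\kappa<\kappa'$ in $\cU\cup\cL$, then
$\kappa\in\cL\setminus\cU$ and $\kappa'\in\cU\setminus\cL$.
\end{itemize}
Nothing is needed if one family is empty. Otherwise $W$ has points on both sides
of $g$. For (i), take the outermost common chord, if there is one. Strictly
inside it, one of the families has at least as many chords as the other, and we
use these chords in both families. This preserves~($*$).

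For (ii), note that $\cU\cup\cL$ is a union of two antichains, so no chord has
both a smaller and a larger one. Put every chord which has a smaller one into
$\cU$ only, and every chord which has a larger one into $\cL$ only. Common
chords are not affected. The new families consist of maximal and of minimal
elements, respectively, so they are nested. A chord which moves to $\cU$ is
larger than a former member of $\cU$. Its left end lies between the left end of
that member and $g$, and hence in $W$. The same argument applies to $\cL$. So
($*$) and (i) are preserved.

Let $R\subseteq W$ consist of the left ends of $\cU$ and the right ends of
$\cL$. Let $B$ consist of the right ends of $\cU\setminus\cL$ and the left ends
of $\cL\setminus\cU$. Set
\[
  f \ = \ \Pf\begin{pmatrix}\Omega_{RR}&\Omega_{RB}\\ \Omega_{BR}&0\end{pmatrix}.
\]
Since $|R|\ge l$, this matrix is singular if the rows $W$ of $\Omega$ have rank
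less than $l$. The terms of $f$ come from the perfect matchings $\cM$ of the
disjoint union $R\sqcup B$ without an edge inside $B$. The chords of
$\cU\cup\cL$ form such a matching $\cM_0$. We show that it is the only one of
maximal weight.

For half-integers $s\le s'$, let $V_-$ be the set of vertices to the left of $s$
and $V_+$ the set of those to the right of $s'$. Let
$\cov_\cM(s,s')=\cov_\cM(s',s)$ be the number of edges of $\cM$ between $V_-$
and $V_+$. The weight of $\cM$ is the sum of $\cov_\cM$ over all ordered pairs of
half-integers. We claim that
\begin{equation}\label{eq:cov}
  \cov_\cM(s,s')\le\cov_{\cM_0}(s,s').
\end{equation}
This is clear if $\cM_0$ matches all of $V_-$ into $V_+$ or all of $V_+$ into
$V_-$. One of these holds if $s'\le g$ or $s\ge g$. In the remaining case we
have $s<g<s'$. Let $\kappa$ be any chord of $\cM_0$ with an end in $V_-$ and
none in $V_+$, and let $\kappa'$ be any chord with an end in $V_+$ and none in
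$V_-$. Then $\kappa<\kappa'$. By (ii), the left end of $\kappa$ and the right
end of $\kappa'$ are vertices of $B$. So every vertex of $R$ in $V_-\cup V_+$
lies on an edge of $\cM_0$ between $V_-$ and $V_+$. By (i), the common chords
lie inside $\kappa$, so none of these edges has both vertices in $R$. Hence
$\cov_{\cM_0}(s,s')=|R\cap(V_-\cup V_+)|$. As every edge of $\cM$ has a vertex
in $R$, this proves~\eqref{eq:cov}.

Suppose that $\cM$ has the same weight as $\cM_0$. Then
$\cov_\cM=\cov_{\cM_0}$, so the two matchings use the same chords. By (i), the
ends of the common chords do not occur in $B$, so these edges of $\cM$ and
$\cM_0$ agree. The other edges form a bijection from the rest of $R$ to $B$. In
$\cM_0$ this bijection reverses the order, and by the rearrangement inequality
every other bijection has smaller weight. Thus $\cM=\cM_0$.
\end{proof}

The second lemma bounds the size of a set without long chains. As in the work of
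Sturmfels \cite{st-det} and of Herzog and Trung \cite{ht}, the tool is the
Robinson--Schensted--Knuth correspondence. For the facts which we use, see
\cite{knuth} and \cite[Chapters~3 and~4, Appendix~A]{fulton}.

\begin{lemma}\label{le:rsk}
Let $I\subseteq[n]$. Suppose that, for every $j$, all chains of $\Gamma$ in
$W_j$ have length at most $2\rho_j(I)$. Then $|\Gamma|\le4\|I\|-3|I|$.
\end{lemma}

\begin{proof}
Let $W_j'=\{j+1,\dots,2n-j-1\}$. In the sequence
\[
  W_0\supset W_0'\supset W_1\supset\dots\supset W'_{n-1}\supset W_n=\emptyset,
\]
each step removes one endpoint. A chain in $W'_j$ has length at most
$\min(2\rho_j,2\rho_{j+1}+1)=\rho_j+\rho_{j+1}$.

Consider the $(q+1)^{|\Gamma|}$ symmetric matrices $Z$ with entries in
$\{0,\dots,q\}$ and with $Z_{xy}=0$ unless $\{x,y\}\in\Gamma$. Read the columns
of $Z$ from left to right, each from top to bottom, and write down the letter
$x$ exactly $Z_{xy}$ times. For an interval $W$, let $T(W)$ be the insertion
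tableau of the subword of letters in $W$. Strictly decreasing subwords
correspond to chains. So the number of rows of $T(W)$ is at most the maximal
length of a chain in $W$. Since $Z$ is symmetric, it is determined by $T(W_0)$.
Since it has trace zero, all columns of $T(W_0)$ have even length.

If $W'$ arises from $W$ by removing an endpoint, then $T(W)$ is determined by its
shape and by $T(W')$. For the right endpoint, this holds because $T(W')$ is
obtained from $T(W)$ by deleting the largest letter. The case of the left
endpoint reduces to this one, because reversing both the word and the alphabet
preserves Knuth equivalence and shapes. Moreover, the shape of $T(W_0)$ is
determined by that of $T(W'_0)$, as they differ by a horizontal strip and the
former has even columns.

Hence $Z$ is determined by the shapes for $W_0',W_1,\dots,W'_{n-1}$. These are
described by
\[
  \sum_{j=1}^{n-1}2\rho_j+\sum_{j=0}^{n-1}(\rho_j+\rho_{j+1}) \ = \ 4\|I\|-3|I|
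\]
row lengths, each between $0$ and $4n^2q$. Let $q\to\infty$.
\end{proof}

\subsection{The initial ideals}

For $\K=\R$, give $X_{ab}$ the weight $-(a-b)^2$. By the rearrangement
inequality, the product along the diagonal is the unique term of maximal weight
in any minor. For $\K=\CC$, give each coordinate the weight of its chords. This
is well defined, since mirror images have the same length. So the polynomials of
Lemma~\ref{le:pfaffian} still have a unique term of maximal weight after the
substitution~\eqref{eq:omega}. In both cases, the weights satisfy
\begin{equation}\label{eq:dominant}
  \omega_{aa}+\omega_{bb}>2\omega_e
  \qquad\text{for each coordinate $e$ of an entry $X_{ab}$ with $a<b$.}
\end{equation}
For $\K=\CC$, put $\alpha=n+\frac12-a$ and $\beta=n+\frac12-b$. The left side is
$4\alpha^2+4\beta^2$, and the right side is $2(\alpha\pm\beta)^2$.

Perturb the weights generically and clear denominators. We obtain an integer
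vector $\omega$ which satisfies~\eqref{eq:dominant}, which selects the same
leading terms in the finitely many polynomials just mentioned, and for which the
initial ideal $\mathfrak a_I$ of each $Y_I$ is a monomial ideal. Let $\cF_I$ be
the family of all $F\subseteq E$ with $|F|=k_I$ such that $\mathfrak a_I$
vanishes on $\CC^F$.

\begin{lemma}\label{le:facets}
The families $\cF_I$ are pairwise disjoint, and $|\cF_I|=\deg Y_I$. Every
$F\in\cF_I$ has exactly $|I|$ diagonal elements. For each $e\notin F$, there is
a real polynomial $f_e$ vanishing on $Y_I$ whose unique term of maximal weight
is $x_e$ times a monomial in the variables of $F$.
\end{lemma}

\begin{proof}
Fix $F\in\cF_I$. No monomial in the variables of $F$ lies in $\mathfrak a_I$.

\emph{Case $\K=\R$.} Any $\rho_j+1$ entries of the form $X_{a,a+j}$ are the
diagonal of a submatrix in the last $n-j$ columns, whose determinant vanishes on
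$Y_I$ (compare \cite{conca}). So $F$ contains at most $\rho_j$ entries of this
form. Since $|F|=\sum_j\rho_j$, equality holds for all $j$. Thus $F$ determines
$I$ and has $\rho_0=|I|$ diagonal elements. For $e=(a,a+j)\notin F$, take as
$f_e$ the minor given by $e$ and these $\rho_j$ entries.

\emph{Case $\K=\CC$.} Let $\Gamma$ be the set of all chords of elements of $F$,
and let $m$ be the number of diagonal elements of $F$. Then
\[
  |\Gamma|=2k_I-m=4\|I\|-2|I|-m .
\]
By Lemma~\ref{le:pfaffian}, $\Gamma$ has no chain of length $2\rho_j+1$ in
$W_j$. So Lemma~\ref{le:rsk} gives $m\ge|I|$. The diagonal elements give a chain
of length $2m$ in $W_0$, whence $m\le|I|$. Therefore $m=|I|$, and $\Gamma$
attains the bound of Lemma~\ref{le:rsk}.

For $e\notin F$, add just one chord $\kappa$ of $e$ to $\Gamma$. The enlarged set
exceeds the bound, so it has a chain of length $2\rho_j+1$ in some $W_j$. The
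polynomial of Lemma~\ref{le:pfaffian} then vanishes on $Y_I$. Its leading term
must involve $\kappa$, and it does so exactly once. Up to sign, this is $f_e$.

Suppose that also $F\in\cF_J$. Then $|I|=|J|$ and $\|I\|=\|J\|$. There is a set
$K$ of the same size with $\rho_j(K)=\min(\rho_j(I),\rho_j(J))$ for all $j$.
Lemma~\ref{le:rsk}, applied to $K$, gives $\|K\|\ge\|I\|$. This forces $I=K=J$.

In both cases, the leading terms of the $f_e$ show that the component $\CC^F$ of
$\mathfrak a_I$ has multiplicity one. Passing to an initial ideal preserves
dimension and degree, so $|\cF_I|=\deg Y_I$.
\end{proof}

\begin{example}
Let $\K=\CC$ and $I=\{n\}$, so that $Y_I$ consists of the matrices of rank at
most one. Each of the $\binom{2n-2}{n-1}$ members of $\cF_I$ gives a mirror
symmetric set of $4n-3$ chords, no two of them nested. For $n=2$, the equation
is $P_{11}P_{22}=P_{12}^2+Q_{12}^2$. Its leading term belongs to the nested
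chords $\{1,4\}$ and $\{2,3\}$, and the members of $\cF_I$ are
$\{Q_{12},P_{12},P_{11}\}$ and $\{Q_{12},P_{12},P_{22}\}$.
\end{example}

\subsection{Positivity and complementarity}

It remains to return from the coordinate subspaces to positive semidefinite
matrices.

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Lemma~\ref{le:facets} gives the disjointness and part (1). We prove (2) in three
steps. Let $T_t$ be the linear map which multiplies $x_e$ by $t^{-\omega_e}$.

\emph{Step 1: From $\R^F$ to $Y_I$.} The closure $\mathcal Y$ of
$\{(x,t): t\ne0,\ T_tx\in Y_I\}$ is irreducible of dimension $k_I+1$, and its
fiber over $t=0$ is defined by $\mathfrak a_I$, see
\cite[Section~15.8]{eisenbud}. Let $F\in\cF_I$ and $z_0\in\R^F_+$. By
Lemma~\ref{le:facets}, $\mathcal Y$ satisfies real polynomial equations
\[
  x_e\cdot(\text{monomial in the variables of }F)+t\cdot(\cdots)=0
  \qquad(e\notin F).
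\]
By the implicit function theorem, their complex solutions near $(z_0,0)$ form a
manifold $\{(\varphi(z,t),t)\}$, parametrized by $z\in\CC^F$ and $t$. Here
$\varphi$ is holomorphic, it is real for real arguments, and $\varphi(z,0)=z$.
The variety $\mathcal Y$ contains $(z_0,0)$ and has the same dimension as this
manifold, so the two agree near that point. Thus $T_t\varphi(z,t)\in Y_I$ for
$t\ne0$.

The principal minor $\det X_{II}$ does not vanish identically on $Y_I$. By
irreducibility, its value at $T_t\varphi(z,t)$ has the form
$t^p(\lambda(z)+O(t))$, with an integer $p$ and a holomorphic function
$\lambda\not\equiv0$. Let $O_F$ be the set of all $z_0\in\R^F_+$ with
$\lambda(z_0)\neq0$. This set is open and dense.

\emph{Step 2: Positivity.} Let $z$ range over a small compact real neighborhood
of $z_0\in O_F$. Let $t>0$ be small, and set $X'=T_t\varphi(z,t)$. Consider the
principal submatrix of $X'$ given by the $|I|$ diagonal elements of $F$.
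By~\eqref{eq:dominant}, after congruence with $\diag(t^{\omega_{aa}/2})$ it tends
to a positive diagonal matrix as $t\to0$. So it is positive definite. Since $X'$
has rank at most $|I|$, we get $X'\succeq0$. The same estimate shows
$T_t\one\succ0$.

By the definition of $O_F$, the matrix $X'_{II}$ is invertible. Write
$X'_{II}=RR^*$, where $R$ is upper triangular with positive diagonal, and let
$V=X'_{[n],I}(R^*)^{-1}$. Then $X'=VV^*$, and the rows $I$ of $V$ form $R$. The
last $n-j$ rows of $V$ have rank at most $\rho_j$ and include the last $\rho_j$
rows of $R$. Hence they vanish outside the last $\rho_j$ columns. The columns
$v_i$, $i\in I$, of $V$ are therefore as in the definition of $Y_I^+$, and they
depend continuously on $z$.

\emph{Step 3: Complementarity.} Fix one small $t$ for all the given points, so
that the maps $\varphi(\cdot,t)$ move each pair $(X,S)$ by less than
$\varepsilon/2$. Step~2, applied to $X$ with $I$ and to $S$ with $I^c$, gives an
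upper triangular matrix $U=(v_1,\dots,v_n)$ with positive diagonal which depends
continuously on $(X,S)$.

Let $D=\diag(\sigma^{-1},\dots,\sigma^{-n})$ for $\sigma>0$. The matrix
$DUD^{-1}=(\sigma^{b-a}U_{ab})$ extends continuously to $\sigma=0$ and remains
invertible there. Gram--Schmidt orthogonalization, starting from the last
column, gives a lower unitriangular matrix $L$ such that $DUD^{-1}L$ has
orthogonal columns. This matrix is continuous in $U$ and $\sigma\ge0$. Hence
$D^{-1}LD=(\sigma^{a-b}L_{ab})$ tends uniformly to $\Id$ as $\sigma\to0$. So the
columns $\tilde v_i$ of $UD^{-1}LD$ tend to the $v_i$, while the vectors
$D\tilde v_i$ are pairwise orthogonal. For small $\sigma$,
\[
  \tilde X=T_t^{-1}\Big(\sum_{i\in I}\tilde v_i\tilde v_i^*\Big),\qquad
  \tilde S=T_t^{-1}\Big(\sum_{i\notin I}\tilde v_i\tilde v_i^*\Big),\qquad
  \Theta(Z)=D\,T_t(Z)\,D
\]
have all the required properties.
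\end{proof}

\section{Games with many equilibria}\label{se:lower}

\begin{thm}\label{th:lower}
For both fields and every format with $N\ge2$ players,
\begin{equation}\label{eq:lower}
  \nu_\K(n_1,\dots,n_N) \ \ge \ \sum_{k_1,\dots,k_N\ge1}c(k_1-1,\dots,k_N-1)
  \prod_{i=1}^N\frac{2k_i}{2^{n_i}M_i}\,\delta^*_{n_i}(k_i).
\end{equation}
\end{thm}

We first solve the problem on the coordinate subspaces. A \emph{limit solution}
of a game $A$ consists of complementary types $(F_i,G_i)$ with
$F_i\ne\emptyset$, and of points $X_i\in\R_+^{F_i}$, $S_i\in\R_+^{G_i}$ and
$u_i\in\R$, such that
\begin{equation}\label{eq:limit}
  S_i+A_i(X_{-i})-u_i\one=0\qquad(1\le i\le N).
\end{equation}
We have $|F_i|+|G_i|=M_i$. If we freeze the first coordinate in $F_i$ of each
$X_i$, then~\eqref{eq:limit} has as many unknowns as equations. We call the
limit solution \emph{regular} if the Jacobian of this square system is
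invertible. The next lemma adds random signs to the product games of McKelvey
and McLennan \cite{mm}.

\begin{lemma}\label{le:limit}
Some game has a finite set of regular limit solutions, with pairwise distinct
tuples of lines $(\R X_1,\dots,\R X_N)$, whose size is at least the right side
of~\eqref{eq:lower}.
\end{lemma}

\begin{proof}
For $i\neq j$ and $e\in E_i$, choose a linear form $\ell_{iej}$ on $\cH_{n_j}$.
We require that, for each $j$, all minors of the coefficient matrix of the forms
$\ell_{iej}$ are nonzero. Choose independently and uniformly an element
$o_i\in E_i$ and sign vectors $\alpha_i,\beta_i\in\{\pm1\}^{E_i}$ for each $i$.
With $\circ$ denoting the coordinatewise product, define a game by
\[
  A_i(X_{-i})_{o_i}=0,\qquad
  A_i(X_{-i})_e=-\alpha_{i,e}\prod_{j\ne i}\ell_{iej}(\beta_j\circ X_j)
  \quad(e\ne o_i).
\]

Fix complementary types $(F_i,G_i)$ with $|F_i|=k_i\ge1$. For given
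$k_1,\dots,k_N$, there are $\prod_i\delta^*_{n_i}(k_i)$ choices. With
probability $\prod_ik_i/M_i$, we have $o_i\notin G_i$ for all $i$. Fix such
elements $o_i$. The blocks $E_i'=E_i\setminus(G_i\cup\{o_i\})$ have sizes
$k_i-1$, so they admit $c(k_1-1,\dots,k_N-1)$ assignments $\tau$. Fix one of
them.

For each $j$, the $k_j-1$ forms $\ell_{iej}$ with $e\in E'_i$ and $\tau(i,e)=j$
vanish on a unique line $\R\xi_j\subseteq\R^{F_j}$. By the condition on the
minors, $\xi_j$ has support $F_j$, and no other form $\ell_{iej}$ vanishes at
$\xi_j$. For $\eta\in\{\pm1\}^N$, set
\[
  X_i=\eta_i\,\beta_i\circ\xi_i,\qquad S_i=-A_i(X_{-i}),\qquad u_i=0 .
\]
Then~\eqref{eq:limit} holds, and $S_i$ has support $G_i$. The sets $F_i$ and
$G_i$ have $|I|+|I^c|=n_i$ diagonal elements in total. For fixed $\eta$, the
signs of all these coordinates are independent and uniform, because each carries
its own factor $\beta_{i,e}$ or $\alpha_{i,e}$. So we obtain a limit solution
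with probability $\prod_i2^{-n_i}$. The $2^N$ events for the different $\eta$
are disjoint, since each $F_i$ has a diagonal element. Hence some $\eta$ gives a
limit solution with probability $\prod_i2^{1-n_i}$.

Such a solution is regular. Indeed, let $(\dot X_i,\dot S_i,\dot u_i)_i$ be in
the kernel of the Jacobian. The coordinate $o_i$ of~\eqref{eq:limit} gives
$\dot u_i=0$. In a coordinate $e\in E'_i$, exactly one factor of the product
vanishes, so $\ell_{iej}(\beta_j\circ\dot X_j)=0$ for $j=\tau(i,e)$. Therefore
$\dot X_j\in\R X_j$, and the frozen coordinate gives $\dot X_j=0$. Then also
$\dot S_i=0$.

The lines $\R X_i$ determine the supports $F_i$ and $G_i$, and they determine
$\tau$ through the vanishing forms. So different choices give different tuples
of lines. The expected number of these limit solutions is the right side
of~\eqref{eq:lower}, and some outcome reaches it.
\end{proof}

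\begin{proof}[Proof of Theorem~\ref{th:lower}]
Start with the game and the solutions of Lemma~\ref{le:limit}. We first arrange
that $X_i\in O_{F_i}$ and $S_i\in O_{G_i}$ in all of them. Take one solution and
move it slightly into these dense sets. The new point solves~\eqref{eq:limit}
for a nearby game: subtract from $A_i$ the error in the $i$-th equation,
multiplied by a product of coordinate functions scaled to have value $1$ at the
new $X_j$. The other solutions persist by regularity. Membership in the open
sets $O_F$, regularity and distinctness survive small changes, so we can treat
the solutions one after another.

Around each solution, choose a small closed ball in the space of the unfrozen
unknowns. We take it so small that the left side of~\eqref{eq:limit} has no
other zero in it, that it lies within the neighborhoods of
Theorem~\ref{th:approx}, and that different balls give disjoint sets of tuples
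of lines. On each ball, the left side has Brouwer degree $\pm1$.

Apply Theorem~\ref{th:approx} to each player, and substitute
$(\tilde X_i,\tilde S_i)$ for $(X_i,S_i)$. For small $\varepsilon$, the degree
does not change. So, for all games $A$ in an open set, each ball contains a
point with
\[
  \tilde S_i+A_i(\tilde X_{-i})=u_i\one\qquad(1\le i\le N).
\]
Moreover, the $\tilde X_i$ are nonzero, and the tuples of lines
$(\R\tilde X_i)_i$ from different balls are distinct.

Finally, let $C_i=\Theta_i(\one)\succ0$, and define linear automorphisms of
$\cH_{n_i}$ by
\[
  \Phi_i(Z)=C_i^{1/2}\,\Theta_i(Z)\,C_i^{1/2},\qquad
  \Psi_i(Z)=C_i^{-1/2}\,\Theta_i(Z)\,C_i^{-1/2}.
\]
The formula $A'_i\big((\Phi_jZ_j)_{j\ne i}\big)=\Psi_i\big(A_i(Z_{-i})\big)$
defines a linear automorphism $A\mapsto A'$ of the space of games. We have
$\Psi_i(\one)=\Id$, and the matrices $\Phi_i(\tilde X_i)$ and
$\Psi_i(\tilde S_i)$ are positive semidefinite with product zero. Thus they
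satisfy~\eqref{eq:nash} for $A'$. Every ball gives an equilibrium of $A'$, and
these equilibria are distinct.
\end{proof}

\begin{example}
Let $\K=\R$ and $N=2$, with $n_1=n_2=6$. Then $M=21$, and
$\delta_6(k)=\delta_6(21-k)$ takes the values
\[
  1,\ 6,\ 30,\ 115,\ 330,\ 768,\ 1544,\ 2712,\ 4092,\ 5282,\ 5940
\]
for $k=0,\dots,10$. Here $c(m_1,m_2)$ is $1$ for $m_1=m_2$ and $0$ otherwise.
Pairing $k$ with $21-k$ in~\eqref{eq:lower} gives
\[
  \nu_\R(6,6) \ \ge \ 4^{-6}\sum_{k=0}^{21}\Big(\frac{2k}{21}\Big)^2\delta_6(k)^2
  \ \ge \ 4^{-6}\sum_{k=0}^{21}\delta_6(k)^2 \ = \ \frac{180\,758\,708}{4096}
  \ > \ 44\,130 .
\]
By Theorem~\ref{th:upper}, the game can be chosen so that all its equilibria are
isolated. The game of the same format in \cite{itt} has $215$ components.
\end{example}

\section{The growth rate}\label{se:growth}

\begin{thm}\label{th:main}
Let $\K\in\{\R,\CC\}$, $N\ge2$ and $n\ge1$. Set $d=\dim\cH_n-1$ and
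$\gamma_N=\frac{(N-1)\pi}{N\sin(\pi/N)}$. The maximal number of Nash equilibria
of a generic $N$-player game of format $(n,\dots,n)$ satisfies
\[
  36^{-Nn}\,\gamma_N^{Nd} \ \le \ \nu_\K(n,\dots,n) \ \le \ 12^{Nn}\,\gamma_N^{Nd}.
\]
\end{thm}

Throughout the section, let $z=N-1$, $\theta=\pi z/(z+1)$ and
$\gamma=\gamma_N=\theta/\sin\theta$. Since $\gamma/z=(\pi/N)/\sin(\pi/N)$, we
have $z\le\gamma\le2z$. The constant $\gamma$ enters through a classical Hankel
determinant, that of a Meixner--Pollaczek weight. We include its evaluation.

\begin{lemma}\label{le:hankel}
For $1\le y\le z$, the sum
\[
  H(y)=\sum_{|I|=|J|}y^{|I|}z^{\|I\|+\|J\|-|I|}\,\chi_{IJ}\,\chi_{I^cJ^c}
\]
satisfies $(y/2)^n\gamma^{n^2}\le H(y)\le(2y)^n\gamma^{n^2}$.
\end{lemma}

\begin{proof}
For a positive function $w$ on $\R$ with finite moments, let
\[
  \Delta(w)=\det\Big(\frac1{i!\,j!}\int_\R x^{i+j}w(x)\,dx\Big)_{0\le i,j<n}.
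\]
This is a Gram determinant. It is monotone in $w$, homogeneous of degree $n$,
and invariant under translations of $w$. Expanding the determinant of a sum of
two matrices gives
\[
  H(y)=\det\bigg(\big(yz^{i+j+1}+(-1)^{i+j}\big)\binom{i+j}{i}\bigg)_{0\le i,j<n}
  =\Delta(w),
\]
where $w(x)=ye^{-x/z}$ for $x>0$ and $w(x)=e^x$ for $x\le0$.

Let $w_0(x)=1/(e^{x/z}+e^{-x})$, so that $w_0\le\min(e^{-x/z},e^x)\le2w_0$. Then
$w\le2yw_0$. Define $x_0$ by $e^{x_0}=y^{z/(z+1)}$. This number is at least
$y/2$, because $y\le 2^{z+1}$. Hence
\[
  w(x) \ \ge \ \min(ye^{-x/z},e^x) \ \ge \ e^{x_0}w_0(x-x_0)
  \ \ge \ \tfrac y2\,w_0(x-x_0).
\]
It remains to show that $\Delta(w_0)=\gamma^{n^2}$.

For small $s$, Euler's integral gives
$\int e^{sx}w_0(x)\,dx=\theta/\sin(\theta+\theta s)$. From
\[
  \sin\theta\,\sin(\theta+a+b)=\sin(\theta+a)\sin(\theta+b)-\sin a\sin b
\]
and the geometric series, we obtain
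\[
  \int e^{(s+s')x}w_0(x)\,dx=\theta\sin\theta\sum_{l\ge0}g_l(s)g_l(s'),\qquad
  g_l(s)=\frac{\sin^l(\theta s)}{\sin^{l+1}(\theta+\theta s)} .
\]
The entries of the matrix in $\Delta(w_0)$ are the Taylor coefficients of the
left side. The series $g_l$ starts with $\theta^ls^l/\sin^{l+1}\theta$, so the
right side is a triangular factorization of this matrix. Hence
$\Delta(w_0)=\prod_{l=0}^{n-1}\gamma^{2l+1}=\gamma^{n^2}$.
\end{proof}

\begin{lemma}\label{le:estimates}
For both fields,
\[
  \sum_k\delta_n(k)z^k\le6^n\gamma^M\qquad\text{and}\qquad
  \max_{I\ne\emptyset}\,z^{k_I}\mu_I\ge8^{-n}\gamma^M .
\]
\end{lemma}

\begin{proof}
We may include $I=\emptyset$ in the maximum, since $\mu_\emptyset=\mu_{[n]}=1$
and $z\ge1$. Let $a_I$ be the term of $H(y)$ with $J=I$. By~\eqref{eq:psi} and
the Cauchy--Schwarz inequality, the term of $(I,J)$ lies between $0$ and
$\sqrt{a_Ia_J}$. There are at most $4^n$ terms, so Lemma~\ref{le:hankel} gives
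\begin{equation}\label{eq:maxterm}
  (y/8)^n\gamma^{n^2} \ \le \ \max_Ia_I \ \le \ (2y)^n\gamma^{n^2}.
\end{equation}

For $\K=\CC$, take $y=1$. Then $\sum_k\delta_n(k)z^k=H(1)$ and
$z^{k_I}\mu_I=a_I$, and both claims follow.

For $\K=\R$, take $y=z$. By~\eqref{eq:psi}, we have
$\chi_{II}\le\psi_I^2\le2^n\chi_{II}$, and thus
$a_I\le(z^{k_I}\mu_I)^2\le4^na_I$. Together with~\eqref{eq:maxterm} and
$\gamma/2\le z\le\gamma$, this yields
\[
  4^{-n}\gamma^M \ \le \ \max_Iz^{k_I}\mu_I \ \le \ (2\sqrt2)^n\gamma^M .
\]
The sum $\sum_k\delta_n(k)z^k=\sum_Iz^{k_I}\mu_I$ has $2^n$ terms, and
$4\sqrt2<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly $c(m_1,\dots,m_N)\le z^{m_1+\dots+m_N}$. By Theorem~\ref{th:upper} and
Lemma~\ref{le:estimates},
\[
  \nu_\K(n,\dots,n)^{1/N} \ \le \ \sum_{k\ge1}\delta_n(k)z^{k-1}
  \ \le \ 6^n\gamma^M/z \ \le \ 12^n\gamma^d .
\]

For the lower bound, let $m\ge1$. The number $(m!)^Nc(m,\dots,m)$ is the
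permanent of the $Nm\times Nm$-matrix which has zero $m\times m$-blocks on the
diagonal and ones elsewhere. All its row and column sums equal $zm$. By the
theorem of Egorychev and Falikman (see \cite{egorychev}), a doubly stochastic
matrix of order $p$ has permanent at least $p!/p^p\ge e^{-p}$. Using
$m!\le2(m+1)(m/e)^m$, we get
\[
  c(m,\dots,m) \ \ge \ \Big(\frac{z^m}{2(m+1)}\Big)^N ,
\]
which also holds for $m=0$. Let $I\ne\emptyset$ attain the maximum in
Lemma~\ref{le:estimates}, and keep only the term $k_1=\dots=k_N=k_I$
in~\eqref{eq:lower}. Then
\[
  \nu_\K(n,\dots,n)^{1/N} \ \ge \
  \frac{z^{k_I-1}}{2k_I}\cdot\frac{2k_I}{2^nM}\,\mu_I
  \ \ge \ \frac{\gamma^M}{16^nMz} \ \ge \ 36^{-n}\gamma^d,
\]
since $z\le\gamma$ and $M\le n^2\le(9/4)^n$.
\end{proof}

\begin{example}
We have $\gamma_2=\pi/2$ and $\gamma_3=4\pi/(3\sqrt3)$. Hence
\[
  \nu_\CC(n,n)=\Big(\frac\pi2\Big)^{2n^2+O(n)},\qquad
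  \nu_\CC(n,n,n)=\Big(\frac{4\pi}{3\sqrt3}\Big)^{3n^2+O(n)} .
\]
Over the real numbers, the leading terms of the exponents are halved.
\end{example}

\section{Outlook and open questions}\label{se:outlook}

Our upper bound is a statement about generic games. In an arbitrary game, it
also bounds the number of essential components, that is, of components near
which every sufficiently close game has an equilibrium. This follows directly
from the definition of $\nu_\K$. The bound does not cover components which
disappear under perturbation, and we do not know whether these can raise the
growth rate.

Theorem~\ref{th:main} leaves a factor $2^{O(Nn)}$ undetermined. Part of it comes
from the random choice of signs in Lemma~\ref{le:limit}. The best choice is a
problem of the same kind as the maximal number of equilibria in bimatrix games.

In the examples of \cite{itt}, both players have the same payoff function. Our
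construction does not have this property, and it would be interesting to find
the growth rate under this restriction. One can also ask whether
Theorem~\ref{th:main} extends to quaternionic density matrices. Our proof
realizes complex conjugation by the reflection of $[2n]$, and we do not know an
analogous construction for the quaternions.

\begin{thebibliography}{99}

\bibitem{bw} J.~Bostanci and J.~Watrous.
Quantum game theory and the complexity of approximating quantum Nash equilibria.
\emph{Quantum} 6:882, 2022.

\bibitem{br} H.-C.~Graf von Bothmer and K.~Ranestad.
A general formula for the algebraic degree in semidefinite programming.
\emph{Bull. London Math. Soc.} 41:193--197, 2009.

\bibitem{conca} A.~Conca.
Gr\"obner bases of ideals of minors of a symmetric matrix.
\emph{J. Algebra} 166:406--421, 1994.

\bibitem{egorychev} G.~P.~Egorychev.
The solution of van der Waerden's problem for permanents.
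\emph{Adv. Math.} 42:299--305, 1981.

\bibitem{eisenbud} D.~Eisenbud.
\emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{fz} S.~Fomin and A.~Zelevinsky.
Cluster algebras II: Finite type classification.
\emph{Invent. Math.} 154:63--121, 2003.

\bibitem{fulton} W.~Fulton.
\emph{Young Tableaux}. Cambridge University Press, 1997.

\bibitem{ht} J.~Herzog and N.~V.~Trung.
Gr\"obner bases and multiplicity of determinantal and Pfaffian ideals.
\emph{Adv. Math.} 96:1--37, 1992.

\bibitem{itvs} C.~Ickstadt, T.~Theobald and B.~von Stengel.
Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878, 2026.

\bibitem{itt} C.~Ickstadt, T.~Theobald and E.~Tsigaridas.
Semidefinite games. \emph{Internat. J. Game Theory} 53, 2024. arXiv:2202.12035.

\bibitem{ittv} C.~Ickstadt, T.~Theobald, E.~Tsigaridas and A.~Varvitsiotis.
Nash equilibria in semidefinite games and Lemke--Howson paths.
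arXiv:2506.11940, 2025.

\bibitem{knuth} D.~E.~Knuth.
Permutations, matrices, and generalized Young tableaux.
\emph{Pacific J. Math.} 34:709--727, 1970.

\bibitem{llt} D.~Laksov, A.~Lascoux and A.~Thorup.
On Giambelli's theorem on complete correlations.
\emph{Acta Math.} 162:143--199, 1989.

\bibitem{mmmsv} L.~Manivel, M.~Micha{\l}ek, L.~Monin, T.~Seynnaeve and M.~Vodi\v{c}ka.
Complete quadrics: Schubert calculus for Gaussian models and semidefinite
programming. \emph{J. Eur. Math. Soc.} 26, 2024. arXiv:2011.08791.

\bibitem{mp} E.~Marberg and B.~Pawlowski.
Gr\"obner geometry for skew-symmetric matrix Schubert varieties.
\emph{Adv. Math.} 405, 2022.

\bibitem{mm} R.~D.~McKelvey and A.~McLennan.
The maximal number of regular totally mixed Nash equilibria.
\emph{J. Econom. Theory} 72:411--425, 1997.

\bibitem{ms} E.~Miller and B.~Sturmfels.
\emph{Combinatorial Commutative Algebra}. Springer, 2005.

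\bibitem{nrs} J.~Nie, K.~Ranestad and B.~Sturmfels.
The algebraic degree of semidefinite programming.
\emph{Math. Program.} 122:379--405, 2010.

\bibitem{sw} D.~Soll and V.~Welker.
Type-B generalized triangulations and determinantal ideals.
\emph{Discrete Math.} 309:2782--2797, 2009.

\bibitem{vs} B.~von Stengel.
New maximal numbers of equilibria in bimatrix games.
\emph{Discrete Comput. Geom.} 21:557--568, 1999.

\bibitem{st-det} B.~Sturmfels.
Gr\"obner bases and Stanley decompositions of determinantal rings.
\emph{Math. Z.} 205:137--144, 1990.

\bibitem{st-real} B.~Sturmfels.
On the number of real roots of a sparse polynomial system.
In \emph{Hamiltonian and Gradient Flows, Algorithms and Control},
Fields Inst. Commun. 3, pages 137--143. Amer. Math. Soc., 1994.

\end{thebibliography}

\end{document}
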